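# From Distribution to Process: Exact Dynamics and Sharp Forgetting Rates for Markov Task Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Ma (2026) express forgetting in continual linear regression through an exact operator identity and deduce exponential decay. Their analysis needs independent tasks, as do the optimal $O(1/k)$ bounds proved since. We remove this assumption. For a stationary Markov stream of tasks, we give an exact identity and a decay bound that holds in every dimension and needs no lower bound on coverage. If the stream mixes in $\tau$ steps, worst-case forgetting after $k$ tasks is $\Theta(\min\{1,\tau^3/k\})$. If the stream is also reversible, the bound improves to $O(\tau^{5/2}/k)$, and the exponent $5/2$ is optimal.

## 1 Introduction

A model trained on a sequence of tasks can lose what it learned earlier. In overparameterized linear regression with a shared solution, this loss is well understood when tasks are i.i.d. Xu and Ma (2026) compute it exactly and bound its exponential decay by the coverage of the task distribution. Dereziński and Dong (2026) and Schliserman and Koren (2026) obtain the optimal distribution-free rate $O(1/k)$. In many applications, however, the next task resembles the current one. We ask how much forgetting this dependence can cause.

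Concretely, a Markov chain selects the tasks, and the learner fits each task by the smallest possible change of parameters. We study the historical forgetting
$$F(k)=\mathbb E\Big[\frac1k\sum_{t=1}^k\ell_t(w_k)\Big].$$

The known $O(1/k)$ proofs use the fact that deleting updates from an i.i.d. stream leaves an i.i.d. stream. This fails for a Markov chain, and the behavior changes too. Consecutive similar tasks can move the error a long way while barely shrinking it. The error can then act as a clock that concentrates forgetting near a particular horizon.

**Contributions.**

1. **Exact dynamics without independence.** We extend the identity of Xu and Ma to all stationary Markov streams, and their spectral expansion to finite reversible ones.
2. **Uniform decay.** We bound forgetting by $O(\tau^3/k)$ in general and by $O(\tau^{5/2}/k)$ under reversibility. Both bounds carry an additional exponential factor governed by coverage.
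3. **Streams attaining the rates.** The first bound is tight up to a constant. The second is tight for large $k$, up to a factor $\log^{5/2}\tau$ that we do not remove.

## 2 Setup

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with kernel $K$, marginal law $\Pi$, and time-reversed kernel $K^*$. The chain is reversible if $K^*=K$. Each state $z$ carries a task $(X(z),y(z))$ with $n(z)$ rows, and $y(z)=X(z)w^\star$ for a common $w^\star\in\mathbb R^d$. Different states may carry the same task, so hidden Markov streams are included. Put
$$Q=X^+X,\qquad P=I-Q,\qquad C=X^\top X/n,\qquad X_\star=w^\star w^{\star\top}.$$
A subscript $t$ denotes evaluation at $Z_t$.

Exact fitting from $w_0=0$ gives, for $e_t=w_t-w^\star$,
$$e_t=P_te_{t-1},\qquad \ell_t(w_k)=e_k^\top C_te_k .$$
We write $M_{s,t}=P_t\cdots P_{s+1}$ and assume $\mathbb E\|C_t\|_F<\infty$.

Following Xu and Ma, let $H=\mathbb EQ_t$, and let the coverage $g$ be its smallest nonzero eigenvalue. (If $H=0$, then $F\equiv0$.) Almost every $Q(z)$ vanishes on $\ker H$. After changing the tasks on a null set, we may therefore restrict all matrices and errors to $(\ker H)^\perp$ without changing any loss. We do so throughout, and then $H\succeq gI$.

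The stream *mixes in $\tau$ steps* if
$$K^\tau(z,\cdot)\ge\tfrac12\Pi\qquad\text{for every }z.\tag{1}$$
This is mixing in separation distance, and it persists for all larger $\tau$. An i.i.d. stream has $\tau=1$. For a finite reversible chain, the least such $\tau$ is within a constant factor of the total-variation mixing time (Levin and Peres, 2017).

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 3 Exact Dynamics for Dependent Tasks

Under dependence, second moments must be tracked together with the current state. For a matrix-valued function $A$ of the state, define
$$(\mathcal PA)(z)=P(z)A(z)P(z),\qquad T=K\mathcal P,\qquad T_*=K^*\mathcal P,$$
where kernels act by integration. We identify a matrix with the corresponding constant function.

**Theorem 3.1 (Exact identity).** *For every $k\ge2$,*
$$F(k)=\frac1k\sum_{t=1}^{k-1}\int\operatorname{tr}\Big[\big(T^{k-t}[C(z)]\big)(z)\;P(z)\,\big(T_*^{\,t-1}X_\star\big)(z)\,P(z)\Big]\,\Pi(dz),$$
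*where $[C(z)]$ is the constant function with value $C(z)$.*

*Proof.* We have
$$\ell_t(w_k)=\operatorname{tr}\big[M_{t,k}^\top C_tM_{t,k}\,P_t\,M_{0,t-1}X_\star M_{0,t-1}^\top P_t\big].$$
Given $Z_t=z$, the future and the past are independent chains started at $z$, with kernels $K$ and $K^*$. Integrating one state at a time, from the innermost projector outward, gives
$$\mathbb E[M_{t,k}^\top C_tM_{t,k}\mid Z_t=z]=(T^{k-t}[C(z)])(z),$$
$$\mathbb E[M_{0,t-1}X_\star M_{0,t-1}^\top\mid Z_t=z]=(T_*^{\,t-1}X_\star)(z).$$
Now average over $z$ and $t$. The term $t=k$ vanishes. ∎

For i.i.d. tasks, both $T$ and $T_*$ act on constants as $A\mapsto\mathbb E[PAP]$, and we recover the identity of Xu and Ma.

**Corollary 3.2 (Spectral expansion).** *Suppose the chain is finite and reversible, with absolute spectral gap $\gamma$. Then $\mathcal S=\mathcal PK\mathcal P$ is self-adjoint in $L^2(\Pi)$ with the Frobenius inner product. If $\rho_r$ and $\mathcal Q_r$ are its eigenvalues and spectral projectors, then $|\rho_r|\le1-\gamma g$ and, with $0^0=1$,*
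$$F(k)=\frac1k\sum_{r,s}b_{rs}\sum_{t=1}^{k-1}\rho_r^{\,k-t-1}\rho_s^{\,t-1},\qquad b_{rs}=\int\operatorname{tr}\big[(K\mathcal Q_r\mathcal P[C(z)])(z)\,(\mathcal Q_s\mathcal PX_\star)(z)\big]\Pi(dz).$$

*Proof.* The operator $K$ is self-adjoint and $\mathcal P$ is an orthogonal projector. The expansion follows by substituting $T^m=K\mathcal S^{m-1}\mathcal P$ and $\mathcal PT^{t-1}=\mathcal S^{t-1}\mathcal P$ into Theorem 3.1.

View $\Pi$ as the projector onto constants. Then $\|K-\gamma\Pi\|\le1-\gamma$. Also $\|\mathcal P\Pi\mathcal P\|=\|\mathcal P\Pi\|^2\le1-g$, because $\mathbb E\|PAP\|_F^2\le\mathbb E\|AP\|_F^2\le(1-g)\|A\|_F^2$ for constant $A$. Hence $\|\mathcal S\|\le1-\gamma+\gamma(1-g)$. ∎

These eigenvalue bounds become uninformative as $g\to0$. A uniform rate needs a different argument.

## 4 Convergence Rates and the Role of Reversibility

Set $\kappa=\sqrt\tau$ if the chain is reversible, and $\kappa=\tau$ otherwise.

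**Theorem 4.1 (Uniform decay).** *Assume (1) and $\|C(z)\|_{\rm op}\le\beta$ for all $z$. In every dimension and for every $k\ge1$,*
$$F(k)\lesssim\beta\|w^\star\|^2\,\min\Big\{1,\frac{\tau^2\kappa}{k}\Big\}\exp\Big(-\frac{gk}{4\tau^2}\Big).$$
*The same bound holds for the expected loss of $w_k$ on an independent task drawn from $\Pi$.*

At $\tau=1$, this contains the optimal i.i.d. rate. For bounded tasks it also contains the coverage guarantee of Xu and Ma, up to the constant in the exponent.

The main ingredient concerns the block operator $U=T^\tau$. It is a contraction on bounded measurable functions with values in $\mathbb C^{d\times d}$, under the norm $\|A\|=\sup_z\|A(z)\|_{\rm op}$.

**Proposition 4.2 (Consecutive blocks).** *Under (1), for every $n\ge1$,*
$$\|U^n-U^{n+1}\|\lesssim\frac\kappa n+\frac{\tau^2}{n^2}.$$

**Proof sketch.** If a function oscillates under $U$ at frequency $\sigma$, two blocks reduce its norm by a fraction at least of order $\min\{\sigma/\kappa,1/\tau\}$. For a reversible chain, the largest term that could produce the oscillation is real, which improves $\kappa$ from $\tau$ to $\sqrt\tau$. Summing over frequencies proves the proposition.

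The independent-task loss is at most $2\beta\tau$ times the squared error removed in one block, so it is $O(\tau^2\kappa/k)$. Finally, we pass to historical loss by deleting a random window around the evaluated task. Appendix B gives both proofs.

Averaged over the first $k$ horizons, the independent-task loss is only $O(\tau^2/k)$, by (2) below. Thus $\kappa$ is the cost of evaluating at a prescribed horizon. The next section shows that this cost is real.

## 5 Task Streams Attaining the Rates

Let $\mathcal W(\tau,k)$ be the supremum of $F(k)$ over all dimensions and all streams satisfying (1) with $\beta,\|w^\star\|\le1$. Let $\mathcal W_{\rm rev}(\tau,k)$ be the supremum over the reversible ones. Below, $\tau_0$ is an absolute constant.

**Theorem 5.1 (General streams).** *For all $\tau,k\ge\tau_0$,*
$$\mathcal W(\tau,k)\asymp\min\{1,\tau^3/k\}.$$

**Proof sketch.** The chain repeats a fixed excursion after random waits. Each excursion rotates the error almost unitarily and then tests one direction. The rotation moves the error away from this direction and returns it near time $k$. See Appendix C.1.

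**Theorem 5.2 (Reversible streams).** *For all $\tau\ge\tau_0$ and $k\ge\tau^{7/2}$,*
$$\frac{(\tau/\log\tau)^{5/2}}k\lesssim\mathcal W_{\rm rev}(\tau,k)\lesssim\frac{\tau^{5/2}}k.$$

**Proof sketch.** The chain resamples one of $N\asymp\tau/\log\tau$ letters at each step. The squared error passes through $2N$ stages and loses only an $O(1/N)$ fraction in each. The first $N$ stages are slow and end within $O(k/\sqrt N)$ of time $k$. The last $N$ are fast and fill this window. While they run, early tasks have loss of order $N^{5/2}/k$. See Appendix C.2.

The first construction needs dimension only $O(\tau)$. The second needs a very large dimension, and we do not determine the reversible rate in fixed dimension.

## 6 Related Work

Evron et al. (2022) introduced the projection model of forgetting, including hard sequences that turn a subspace back and forth. Swartworth et al. (2023) proved an $O(p^3/k)$ bound for a cycle of $p$ tasks, using the numerical range of products of projections. Theorem 4.1 gives the same cubic dependence with the mixing time in place of the period, for any number of tasks.

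For i.i.d. tasks, Evron et al. (2026) reduced forgetting to independent-task loss and proved a dimension-free rate. Dereziński and Dong (2026) proved $\|S^n-S^{n+1}\|\le3/(n+1)$ for $S(A)=\mathbb E[PAP]$ on symmetric matrices with the operator norm. This is the closest predecessor of Proposition 4.2. Schliserman and Koren (2026) obtained the $O(1/k)$ rate, including for forgetting, by deleting blocks of updates. Section 3 adapts the conditioning argument and the coverage bound of Xu and Ma (2026).

Gradient methods with Markovian data are studied by Sun et al. (2018), Bresler et al. (2020) and Even (2023). To our knowledge, dimension-free and coverage-free last-iterate rates for exact fitting along Markov streams were not previously known.

---

## Relation to Existing Tools

State-indexed second-moment operators are standard for Markov jump linear systems. Proposition 4.2 is a quantitative Ritt estimate; Badea and Seifert (2015) study the Ritt property for deterministic products of projections. Frequency localization of an orbit is familiar from Katznelson–Tzafriri theory. The splitting of $K$ in Corollary 3.2 comes from the analysis of expander walks.

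Appendix B.3 combines Athreya–Ney–Nummelin regeneration with the deletion arguments cited above. Appendix C.1 uses Pancharatnam's geometric phase and the back-and-forth motion of Evron et al. (2022). The main new ingredients are Lemma B.1 and the reversible construction.

**Guide to the appendix.** Appendix A contains two preliminary lemmas. Appendices B and C prove the results of Sections 4 and 5.

## A Preliminaries

In Appendices A and B, assume (1) and normalize $\|e_0\|=1$. Write
$$E_t=\mathbb E\|e_t\|^2,\qquad L_t=\mathbb E[e_t^\top He_t],\qquad\mu=\frac g{4\tau^2}.$$
The expectation $\mathbb E_z$ refers to the chain started at $Z_0=z$. Complex inner products are linear in the second argument.

**Lemma A.1 (Projection paths).** *Let $x_j=P_jx_{j-1}$ for $1\le j\le m$, and let $\delta=\|x_0\|^2-\|x_m\|^2$. For all $0\le i,j,l\le m$,*
$$\|x_j-x_i\|^2\le m\delta,\qquad|\langle x_j-x_i,x_l\rangle|\le m\delta.$$

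*Proof.* The increment $\Delta_s=x_s-x_{s-1}$ is orthogonal to $x_s$. Hence $\sum_s\|\Delta_s\|^2=\delta$ and $(\sum_s\|\Delta_s\|)^2\le m\delta$, which gives the first bound. For the second, sum $\langle\Delta_s,x_l\rangle=\langle\Delta_s,x_l-x_s\rangle$ over $s$. ∎

**Lemma A.2 (Coverage and contraction).** *For all $z$, $x$ and $m\ge0$,*
$$x^\top Hx\le2\tau\big(\|x\|^2-\mathbb E_z\|M_{0,\tau}x\|^2\big),\tag2$$
$$\mathbb E_z\|M_{0,m}x\|^2\le2e^{-2\mu m}\|x\|^2,\tag3$$
$$\sum_{s\ge0}e^{\mu s}(E_s-E_{s+m})\le3m.\tag4$$

*Proof.* By (1), $x^\top Hx\le2\mathbb E_z\|Q_\tau x\|^2$. Since $Q_\tau M_{0,\tau}=0$, we have $\|Q_\tau x\|\le\|x-M_{0,\tau}x\|$, and Lemma A.1 gives (2).

Each block therefore multiplies the expected squared norm by at most $1-g/(2\tau)$, whatever its starting state. Iterating over $\lfloor m/\tau\rfloor$ blocks gives (3).

The left side of (4) is at most $m\sum_se^{\mu s}(E_s-E_{s+1})$. By summation by parts and (3), the last sum is at most $1+2\mu\sum_{s\ge1}e^{-\mu s}\le3$. ∎

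## B Convergence Rates

### B.1 Oscillation forces contraction

**Lemma B.1.** *There is an absolute $c_0\in(0,1]$ with the following property. Let $|\lambda|=1$, $\sigma=|1-\lambda|>0$ and $\eta(\sigma)=c_0\min\{\sigma/\kappa,1/\tau\}$. If $\|UA-\lambda A\|\le\frac\sigma4\|A\|$, then*
$$\|U^2A\|\le(1-\eta(\sigma))\|A\|.$$

*Proof.* Let $\|A\|=1$, $B=UA$ and $\eta=\eta(\sigma)$, and suppose the conclusion fails. Choose a state $z_0$ and complex unit vectors $u,v$ with $\operatorname{Re}\langle u,(U^2A)(z_0)v\rangle\ge1-\eta$. Run the chain from $z_0$, and put $u_t=M_{0,t}u$ and $v_t=M_{0,t}v$. The nonnegative variables
$$1-\operatorname{Re}\langle u_\tau,B(Z_\tau)v_\tau\rangle,\qquad1-\operatorname{Re}\langle u_{2\tau},A(Z_{2\tau})v_{2\tau}\rangle\tag5$$
both have mean at most $\eta$.

**Step 1: make the second block stationary.** Reweight the path by the density of $\Pi$ with respect to $K^\tau(z_0,\cdot)$, evaluated at $Z_\tau$. By (1), this density is at most $2$. For the rest of the proof, $\mathbb E$ refers to the reweighted law. Then $(Z_\tau,\dots,Z_{2\tau})$ is a stationary chain, and the variables (5) have mean at most $2\eta$.

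Write $(u'',v'')=(u_{2\tau},v_{2\tau})$. Given the path, with $Z_{2\tau}=z$, draw $(u',v')$ from the conditional law of $(u_\tau,v_\tau)$ given $Z_\tau=z$. Thus $(Z_{2\tau},u',v')$ has the same law as $(Z_\tau,u_\tau,v_\tau)$. Below, $A$ and $B$ are evaluated at $Z_{2\tau}$.

If $\|x\|,\|y\|,\|G\|\le1$, then each of
$$\|x-Gy\|^2,\quad\|y-G^*x\|^2,\quad1-\|x\|^2,\quad1-\|y\|^2,\quad|1-\langle x,Gy\rangle|^2$$
is at most $2(1-\operatorname{Re}\langle x,Gy\rangle)$. Apply this to (5). Since $\|A-B\|\le5\sigma/4$, we obtain
$$\|Av''-u''\|_{L^2}\lesssim\sqrt\eta,\qquad\|A^*u'-v'\|_{L^2}\lesssim\sqrt\eta+\sigma.\tag6$$
We also find that each of the paths $(u_t)$ and $(v_t)$ loses expected squared norm at most $4\eta$ by time $2\tau$. By Lemma A.1,
$$u'-u,\quad u''-u,\quad v'-v,\quad v''-v\quad\text{all have }L^2\text{ norm }\lesssim\sqrt{\tau\eta}.\tag7$$

**Step 2: isolate the source of oscillation.** Define
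$$a=\mathbb E\langle u',Av'\rangle,\qquad b=\mathbb E\langle u',Bv'\rangle=\mathbb E\langle u'',Av''\rangle.$$
The last equality uses the equality of laws above and the Markov property. We have $|b-\lambda a|\le\sigma/4$ and $|b-1|\le2\sqrt\eta$, so
$$|(b-a)-(1-\bar\lambda)|\le\sigma/4+2\sigma\sqrt\eta.$$
On the other hand,
$$b-a=\mathbb E\langle u''-u',Av''\rangle+\mathbb E\langle A^*u',v''-v'\rangle.$$
By (6), (7) and Cauchy–Schwarz, this differs by $O(\sqrt\tau\,\eta+\sigma\sqrt{\tau\eta})$ from
$$\Gamma=\mathbb E\langle u''-u',u''\rangle+\mathbb E\langle v',v''-v'\rangle.$$
Since $\tau\eta\le c_0$ and $\sqrt\tau\,\eta\le\kappa\eta\le c_0\sigma$, a small enough $c_0$ gives
$$|1-\bar\lambda-\Gamma|\le\sigma/3.\tag8$$

**Step 3: bound $\Gamma$.** Expand
$$\langle u''-u',u''\rangle=\langle u''-u,u''\rangle-\langle u'-u,u\rangle-\langle u'-u,u''-u\rangle,$$
$$\langle v',v''-v'\rangle=\langle v,v''-v\rangle-\langle v',v'-v\rangle+\langle v'-v,v''-v\rangle.$$
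In each line, Lemma A.1 bounds the means of the first two terms by $O(\tau\eta)$, and (7) does the same for the third. Thus $|\Gamma|\lesssim\tau\eta$. If $\kappa=\tau$ or $\sigma\ge1$, then $\tau\eta\le c_0\sigma$, which contradicts (8) for small $c_0$.

**Step 4: use reversibility.** It remains to treat a reversible chain with $\sigma<1$. Let $f(z)=\mathbb E[u_\tau\mid Z_\tau=z]$, so that $P(z)f(z)=f(z)$. Conditional independence gives
$$\mathbb E\langle u',u''\rangle=\mathbb E\big\langle f(Z_{2\tau}),\,P_{2\tau}\cdots P_{\tau+1}P_\tau\,f(Z_\tau)\big\rangle.$$
Reversing the block preserves its law and conjugates the integrand, so this number is real. The same holds for $v$. Hence $\Gamma$ is real, and (8) gives $|\operatorname{Im}\lambda|\le\sigma/3$. But $|\operatorname{Im}\lambda|=\sigma\sqrt{1-\sigma^2/4}\ge\sqrt3\,\sigma/2$, a contradiction. ∎

### B.2 Proof of Proposition 4.2

Fix a matrix-valued function $x$ with $\|x\|\le1$. Put $x_m=U^mx$ for $m\ge0$ and $x_m=0$ for $m<0$. A smooth function $f(\zeta)=\sum_j\hat f_j\zeta^j$ on the unit circle acts on bounded sequences by
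$$(f\cdot x)_m=\sum_j\hat f_jx_{m+j}.$$
Products of functions act by composition, and $\zeta$ acts as the shift.

Call $f$ a *bump of width $h$ at $\lambda$* if it is supported in $|\zeta-\lambda|\le h$ and its $p$-th angular derivative is $O(h^{-p})$ for $0\le p\le4$. Integration by parts then gives
$$|\hat f_j|\lesssim h(1+h|j|)^{-4}.\tag9$$

**Step 1: one frequency band.** We claim that there is an absolute $\delta\in(0,1/14]$ with the following property. If $|\lambda|=1$, $\sigma=|1-\lambda|>0$, and $f$ is a bump of width $h=\delta\sigma$ at $\lambda$, then $A_m=(f\cdot x)_m$ satisfies
$$\|A_n\|\lesssim(1+\epsilon n)^{-2},\qquad\epsilon=\delta\,\eta(\sigma)\le h.\tag{10}$$

Let $\psi$ be $\zeta-\lambda$ times a standard cutoff of width $2h$ that equals one on the support of $f$. Then $\psi/h$ is a bump with constants independent of $\delta$. We have the two identities
$$A_{m+1}=UA_m+\hat f_{-m-1}x,\qquad A_{m+1}-\lambda A_m=\sum_j\hat\psi_jA_{m+j}.\tag{11}$$

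Define the bounded weights $\omega_m=(1+\epsilon\min\{m_+,n\})^2$. They satisfy $\omega_m\le(1+\epsilon|j|)^2\omega_{m+j}$ for all $m$ and $j$. It suffices to bound the finite number $\Lambda=\sup_m\omega_m\|A_m\|$. Choose $m$ with
$$\omega_{m+2}\|A_{m+2}\|\ge(1-\epsilon)\Lambda.$$
If $\epsilon m\le1$, then $\Lambda\lesssim\sum_j|\hat f_j|\lesssim1$. Otherwise, (9) gives
$$|\hat f_{-m-1}|,\ |\hat f_{-m-2}|\lesssim h^{-3}m^{-4}\le\epsilon(\epsilon m)^{-4}\lesssim\epsilon/\omega_m.$$
Suppose that $\Lambda$ exceeds the constant implied here, and put $\rho=\Lambda/\omega_m$. Then both coefficients are at most $\epsilon\rho$. The first identity in (11), used twice, gives
$$\rho\ge\|A_m\|\ge\|U^2A_m\|\ge\Big(\frac{1-\epsilon}{(1+2\epsilon)^2}-2\epsilon\Big)\rho\ge(1-7\epsilon)\rho\ge\frac\rho2.$$
Both identities together give
$$\|UA_m-\lambda A_m\|\le\epsilon\rho+\rho\sum_j|\hat\psi_j|(1+h|j|)^2\le c_1h\rho\le2c_1\delta\sigma\|A_m\|,$$
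where $c_1$ does not depend on $\delta$. Fix $\delta$ so that $2c_1\delta\le1/4$. Lemma B.1 now yields $\|U^2A_m\|\le(1-\eta(\sigma))\rho$. This is impossible because $7\epsilon<\eta(\sigma)$. Hence $\Lambda\lesssim1$, which proves (10).

**Step 2: sum the bands.** Cut each dyadic range of $|1-\zeta|$ into a bounded number of arcs. This gives a finite smooth partition of unity $1=f_0+\sum_{i\ge1}f_i$ such that:

- $f_0$ is a bump of width $1/n$ at $1$;
- $f_i$ is a bump of width $\delta\sigma_i$ at $\lambda_i$, where $\sigma_i=|1-\lambda_i|$;
- each dyadic interval contains $O(1)$ of the $\sigma_i$.

The functions $n(\zeta-1)f_0$ and $(\zeta-1)f_i/\sigma_i$ are bumps of the same widths. Applying (9) to the first and (10) to the others gives
$$\|x_{n+1}-x_n\|\lesssim\frac1n+\sum_i\sigma_i\Big[\Big(1+\frac{\sigma_in}\kappa\Big)^{-2}+\frac{\tau^2}{n^2}\Big]\lesssim\frac\kappa n+\frac{\tau^2}{n^2}.\qquad∎$$

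### B.3 From independent evaluation to historical evaluation

**Lemma B.2.** *For every $k\ge1$,*
$$\frac1k\sum_{t=1}^k\mathbb E\|Q_te_k\|^2\lesssim L_k+\frac{\tau^2}ke^{-\mu k}.$$

*Proof.* **Step 1: displacement in one block.** For a block of states $Y=(Y_1,\dots,Y_\tau)$, let
$$J(x,Y)=\max_{0\le i\le j\le\tau}\|P(Y_j)\cdots P(Y_{i+1})x-x\|^2.$$
For $0\le s\le i\le j$, we have $\|M_{i,j}e_s-e_s\|\le\|e_i-e_s\|+\|e_j-e_s\|$. By Lemma A.1, if $Y$ is either of the two blocks following time $s$, then
$$\mathbb EJ(e_s,Y)\le8\tau(E_s-E_{s+2\tau}).\tag{12}$$
Given the path up to time $s$, the second block has at least half the stationary law. So (12) also holds for an independent stationary block $Y$, with $16$ in place of $8$.

**Step 2: regeneration around the evaluated task.** Fix $t$, and cut time into blocks of length $\tau$ with $t$ as an endpoint. Write $K^\tau=\frac12\Pi+\frac12R$, where $R$ is a Markov kernel preserving $\Pi$.

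Generate the chain with one independent fair coin per block. The last state of the block is drawn from $\Pi$ on heads and by $R$ on tails. The interior is drawn from the original conditional law given both endpoints.

Suppose the nearest heads are in the $a$-th block before $t$ and the $b$-th block after $t$, where $a,b\ge1$. This event has probability $2^{-a-b}$. Write $\mathbb E'$ for expectation conditional on it, and set $l=t-a\tau$ and $r=t+b\tau$. Under the conditional law:

1. The path up to $l$ has its original law, and after $r$ the path evolves by $K$.
2. All block endpoints have law $\Pi$. The three objects $(Z_j)_{j\le l}$, $Z_t$ and $(Z_j)_{j\ge r}$ are independent.
3. Given its past, each block has at most twice its original transition law. In particular, its marginal law is at most twice the stationary one.
4. Every block in $(l,r]$ except the first is independent of the path up to $l$.

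**Step 3: delete the window.** Put $s=\max\{l,0\}$, $r'=\min\{r,k\}$, $m=(a+b)\tau$ and $D=E_s-E_{s+m}$. Omitting the updates in the window produces
$$\tilde e=M_{r',k}e_s,\qquad e_k-\tilde e=M_{r',k}(e_{r'}-e_s).$$
Under the original law, Lemma A.1 gives $\mathbb E\|e_{r'}-e_s\|^2\le mD$.

For the conditional law, note that any contractions $G_i$ satisfy $\|G_j\cdots G_1x-x\|\le\sum_i\|G_ix-x\|$. Thus
$$\|e_{r'}-e_s\|^2\le(a+b)\sum_YJ(e_s,Y),$$
where the sum is over the blocks in $(l,r]$. Each summand has conditional mean at most $32\tau D$. If $l\ge0$, this follows for the first block from (12) and property 3, and for the others from the independent version of (12) and properties 3–4. If $l<0$, then $e_s$ is deterministic and the independent version applies to every block.

By (3), both $\mathbb E\|e_k-\tilde e\|^2$ and $\mathbb E'\|e_k-\tilde e\|^2$ are therefore at most
$$\Xi=64(a+b)^2\tau D\,e^{-\mu(k-s-m)}.$$

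By property 2, $Z_t$ is conditionally independent of $\tilde e$. By (1), the conditional joint law of the two outer parts of the path is at most twice their original joint law. Hence
$$\mathbb E'\|Q_te_k\|^2\le2\mathbb E'[\tilde e^\top H\tilde e]+2\Xi\le4\mathbb E[\tilde e^\top H\tilde e]+2\Xi\le8L_k+10\,\Xi.$$

**Step 4: sum.** Fix $a$ and $b$. By (4), $\sum_te^{\mu s}D\le a\tau+3m\le4(a+b)\tau$. Since $e^{\mu m}\le e^{(a+b)/4}$,
$$\sum_{t=1}^k\Xi\lesssim(a+b)^3e^{(a+b)/4}\,\tau^2e^{-\mu k}.$$
This is summable against $2^{-a-b}$, because $e^{1/4}<2$. ∎

### B.4 Proof of Theorem 4.1

Since $C\preceq\beta Q$, the independent-task loss is at most $\beta L_k$, and $F(k)$ is at most $\beta$ times the left side of Lemma B.2. Both losses are at most $\beta E_k\le2\beta e^{-\mu k}$. This settles the case $k<4\tau^2\kappa$.

Otherwise, put $n=\lfloor k/(2\tau)\rfloor\ge\tau\kappa$ and $s=k-n\tau\ge k/2$. Then $\tau^2/n^2\le\kappa/n$, because $\kappa^2\ge\tau$. By (2), the Markov property, Proposition 4.2 and (3),
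$$L_k\le2\tau(E_k-E_{k+\tau})=2\tau\,\mathbb E\big[e_s^\top\big((U^n-U^{n+1})I\big)(Z_s)\,e_s\big]\lesssim\frac{\tau\kappa}nE_s\lesssim\frac{\tau^2\kappa}ke^{-\mu k}.$$
Lemma B.2 transfers this bound to $F(k)$. ∎

## C Streams Attaining the Rates

The upper bounds in Section 5 follow from Theorem 4.1. For the lower bounds, it suffices to specify projectors $P(z)$ and a unit vector $e_0=-w^\star$. Taking $X(z)=\sqrt d\,Q(z)$ then gives $C(z)=Q(z)$ and $\beta=1$.

### C.1 Proof of Theorem 5.1

Let $N=\lfloor c\min\{\tau,k^{1/3}\}\rfloor$ for a small absolute $c$, and take $\tau_0$ large enough that $N\ge4$. Put $p=3N+2$ and $n=\lfloor k/(2p)\rfloor$. By decreasing $c$, we can make $n/N^2$ larger than any given constant.

**Step 1: the chain.** The states are $0,1,\dots,p$. From $0$, the chain moves to $1$ with probability $1/p$ and otherwise stays. From $1$, it follows the excursion $1\to2\to\dots\to p\to0$. Thus $\Pi(0)=1/2$ and $\Pi(j)=1/(2p)$ for $j\ge1$.

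From any state, the chain reaches $0$ within $p$ steps. It then stays for any prescribed number of steps up to $2p$ with probability at least $(1-1/p)^{2p}\ge1/16$. Hence $K^{2p}(z,\cdot)\ge\Pi/8$, and
$$K^{12p}(z,\cdot)\ge\big(1-(7/8)^6\big)\Pi\ge\Pi/2.$$
So (1) holds when $c$ is small.

**Step 2: the tasks.** Work in $(\mathbb C^2)^N\oplus\mathbb C$, viewed as a real space. In the $j$-th copy of $\mathbb C^2$, define
$$\psi_{j,s}=\big(\sqrt{1-h_j},\ \sqrt{h_j}\,e^{-2\pi is/N}\big),$$
with $h_j\in[0,1]$ chosen below. State $0$ projects onto the complex span $V_0$ of the vectors $\psi_{j,0}$. Let $e_0=o=N^{-1/2}\sum_j\psi_{j,0}$. An excursion has three parts.

*Rotation.* For $s=1,\dots,N$, project onto the span of $\psi_{1,s},\dots,\psi_{N,s}$. Together these steps multiply $\psi_{j,0}$ by $(1-h_j+h_je^{2\pi i/N})^N$. By continuity, choose $h_j$ so that the base of this power has argument $2\pi j/(nN)$.

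The sine of that argument is at least $h_j\sin(2\pi/N)\ge4h_j/N$, so $h_j\le\pi N/(2n)$. The squared modulus of the multiplier is therefore
$$\big(1-4h_j(1-h_j)\sin^2(\pi/N)\big)^N\ge1-2\pi^3/n\ge\varrho:=1-63/n.$$

*Equalization.* Tilt each line $\mathbb C\psi_{j,0}$ inside its own plane in one step, and restore it in a second step. This multiplies $\psi_{j,0}$ by any desired number in $[0,1]$. Choose these numbers so that the first two parts act on $V_0$ as $\varrho\Omega$, where $\Omega\psi_{j,0}=e^{2\pi ij/n}\psi_{j,0}$.

*Test.* Keep the orthogonal complement of $o$ in $V_0$ fixed. Turn the line $\mathbb Co$ toward the last coordinate in $N$ equal steps, up to the angle $\vartheta=N/(4\sqrt n)\le1$. Turn it back in $N$ more steps. This acts on $V_0$ as $I-\chi oo^*$, where
$$\chi=1-\cos^{2N}(\vartheta/N)\le\vartheta^2/N=N/(16n).$$
At least $N$ of these tasks have angle at least $\vartheta/2$. Each of them has loss $\gtrsim\vartheta^2|\langle o,x\rangle|^2$ at every error $x\in V_0$.

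**Step 3: the error returns.** An excursion acts on $V_0$ as $\varrho G$, with $G=(I-\chi oo^*)\Omega$. The differences $d_m=G^mo-\Omega^mo$ satisfy
$$d_m=(I-\chi oo^*)\Omega d_{m-1}-\chi oo^*\Omega^mo.$$
Convexity of $|\cdot|^2$, applied to the component along $o$, gives
$$\|d_m\|^2\le\|d_{m-1}\|^2+\chi|\langle o,\Omega^mo\rangle|^2.$$
Orthogonality of characters gives $\sum_{m=1}^n|\langle o,\Omega^mo\rangle|^2=n/N$. Since $\Omega^n=I$, we obtain $\|G^no-o\|\le1/4$.

Also, $G$ is a contraction with $\|G-I\|\le\chi+2\pi N/n\le7N/n$. Therefore
$$|\langle o,(\varrho G)^mo\rangle|\ge\tfrac12\varrho^{2n}\gtrsim1\qquad\text{whenever }|m-n|\le\frac n{28N}.$$

**Step 4: forgetting at time $k$.** By (1), $\Pr(Z_1=Z_k=0)\ge1/8$. Given $Z_1=0$, the successive cycles of waiting and excursion have i.i.d. lengths, with mean $2p$ and variance at most $p^2$. By Chebyshev's inequality, the number $m$ of completed excursions satisfies $|m-n|\le n/(28N)$ except with probability $O(N^2/n)\le1/16$.

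Thus, with probability at least $1/16$, we have $e_k=(\varrho G)^mo$ for such an $m$. On this event, at least $mN$ past tasks have loss $\gtrsim\vartheta^2$. Hence
$$F(k)\gtrsim\frac{nN\vartheta^2}k\asymp\frac{N^3}k\asymp\min\{1,\tau^3/k\}.\qquad∎$$

### C.2 Proof of Theorem 5.2

Let $N=\lfloor\tau/\log(2\tau)\rfloor$. We may assume that $N$ is large, and we have $k\ge N^{7/2}$.

**Step 1: the chain and the tasks.** A state consists of $N$ slots, each holding a letter from a finite alphabet. Each step chooses a uniform slot and redraws its letter uniformly. This chain is reversible for the uniform law. All slots are redrawn within $\tau$ steps with probability at least $1-Ne^{-\tau/N}\ge1/2$, so (1) holds.

Call a letter *active* if it occurs in the current state. Coordinates are indexed by words of length at most $2N$. A word is *free* if it is empty or its last letter is not active. The task projects onto the vectors $x$ satisfying
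$$\sum_{a\text{ active}}x_{\omega a}=\alpha_\ell\,x_\omega\qquad\text{for every free word }\omega\text{ of length }\ell<2N.\tag{13}$$
The parameters $\alpha_\ell\in(0,1]$ are chosen below. These constraints involve disjoint sets of coordinates, so the projection treats each separately. Let $e_0$ be the basis vector of the empty word.

Take the alphabet so large that, with probability at least $1/2$, the letters of $Z_1$ and all letters drawn up to time $k$ are distinct. Condition on this event. This costs at most a factor $2$ and leaves the slot choices i.i.d. We may therefore analyze the process in which every new letter is fresh.

A word is *released* when its last letter leaves the state, and the empty word is released at time $1$. A released word stays free. Before its release, a word's constraint is either absent or involves only zero coordinates. It follows by induction on time that
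$$x_{\omega a}=0\text{ unless }a\text{ has been active at some time since the release of }\omega.\tag{14}$$

**Step 2: one stage.** Follow a word $\omega$ from its release. By linearity, assume that its coordinate is $1$ just before release. Write $\alpha$ for its parameter, and put $N'=N+\alpha^2$ and $\theta=N^2/\alpha^2$.

At $j$ steps after release, let $y_j$ be the coordinate of $\omega$. Let $m_j$ be $y_j^2$ plus the sum of squares of its $N$ active children. The first projection gives each child the value $\alpha/N'$, and $y_0=m_0=N/N'\ge1/2$.

At step $j\ge1$, a uniformly chosen child, with value $\xi_j$, is released and replaced by a zero. The projection then adds $\xi_j/N'$ to every active child, and
$$y_j=y_{j-1}-\frac{\alpha\xi_j}{N'},\qquad m_j=m_{j-1}-\Big(1+\frac1{N'}\Big)\xi_j^2.$$
The active children are nonnegative and sum to $\alpha y_j$. Consequently $y_j^2\le m_j\le2y_j^2$, and
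$$\mathbb E[\xi_j\mid\text{past}]=\frac{\alpha y_{j-1}}N,\qquad\mathbb E[\xi_j^2\mid\text{past}]\ge\frac{y_{j-1}^2}\theta\ge\frac{m_{j-1}}{2\theta}.$$

Define a lifetime $W\ge1$ by $\Pr(W>j)=\mathbb Em_j/m_0$. The relations above, together with $\mathbb Em_j\ge(\mathbb Ey_j)^2$, give
$$\tfrac12(1-1/\theta)^{2j}\le\Pr(W>j)\le(1-1/(2\theta))^j.$$
Thus
$$\theta/4\le\mathbb EW\le2\theta,\qquad\mathbb EW^2\le8\theta^2.\tag{15}$$
Each $\Pr(W>j)$ is continuous in $\alpha$, so the geometric tail makes $\mathbb EW$ continuous on $(0,1]$. Finally,
$$\mathbb E\xi_j^2=\frac N{N'+1}\Pr(W=j),\qquad\mathbb Ey_j^2\ge\tfrac14\Pr(W>j).\tag{16}$$

**Step 3: successive stages.** Let $W_0,\dots,W_{2N-1}$ be independent lifetimes with parameters $\alpha_0,\dots,\alpha_{2N-1}$. Put $R_\ell=1+W_0+\dots+W_{\ell-1}$.

A word's value at release depends only on the slot choices up to that time. Its later normalized evolution depends only on later choices. By (16) and induction on $\ell$, the expected sum of squared values of the length-$\ell$ words released at time $s$, taken just before release, is
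$$\Pr(R_\ell=s)\prod_{i<\ell}\frac N{N+\alpha_i^2+1}\ \ge\ e^{-4}\Pr(R_\ell=s).$$

Let $Y\le1$ be the sum of the squared coordinates of $e_k$ over words with length in $[N,2N)$ and release time in $(k/2,k]$. The second part of (16) gives
$$\mathbb EY\ge\frac{e^{-4}}4\sum_{\ell=N}^{2N-1}\Pr(k/2<R_\ell\le k<R_{\ell+1})\ge\frac{e^{-4}}4\Pr(k/2<R_N\le k<R_{2N}).\tag{17}$$

**Step 4: set the clock.** Put $\Delta=32k/\sqrt N$, which is less than $k/4$ for large $N$. Give the first $N$ stages a common parameter for which $\mathbb ER_N=k-\Delta$. Such a parameter exists by continuity: this mean is at most $1+2N^3<k-\Delta$ at $\alpha=1$, and it tends to infinity as $\alpha\to0$.

By (15), these stages have $\theta\le4k/N$, so
$$\operatorname{Var}R_N\le128k^2/N=\Delta^2/8.$$
Hence $k-2\Delta\le R_N\le k$ with probability at least $7/8$.

Give the last $N$ stages the parameter $\alpha_\star$ for which $\theta=16\Delta/N$, that is,
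$$\alpha_\star^2=\frac{N^{7/2}}{512\,k}\le1.$$
By (15), $R_{2N}-R_N$ has mean at least $4\Delta$ and variance at most $2048\Delta^2/N$. For large $N$, it exceeds $2\Delta$ with probability at least $7/8$. The last probability in (17) is therefore at least $3/4$, and $\mathbb EY\gtrsim1$.

**Step 5: loss on early tasks.** Let $\mathcal E$ be the event that every slot is redrawn during $(k/4,k/2]$. Its complement has probability at most $Ne^{-(k/4-1)/N}$. Since $Y\le1$, we get $\mathbb E[Y\mathbf 1_{\mathcal E}]\gtrsim1$ for large $N$.

On $\mathcal E$, fix $t\le k/4$. Every letter of $Z_t$ has left by time $k/2$. Hence each word $\omega$ counted in $Y$ is free in the state $Z_t$. By (14), the coordinates of $e_k$ at $\omega a$ vanish for all letters $a$ of $Z_t$.

The normals of the constraints (13) are mutually orthogonal, and for these words they have squared norm $N+\alpha_\star^2$. It follows that
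$$\|Q_te_k\|^2\ge\frac{\alpha_\star^2}{N+\alpha_\star^2}\,Y.$$
Taking expectations and summing over $t\le k/4$ gives
$$F(k)\gtrsim\frac{\alpha_\star^2}N\asymp\frac{N^{5/2}}k\asymp\frac{(\tau/\log\tau)^{5/2}}k.\qquad∎$$
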